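\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}

\begin{document}

\title{Online Assortment under Bertrand Competition with Homogeneous Buyers: A Tight $1-1/e$ Guarantee against the LP Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a platform that displays sellers with finite inventories to a sequence of homogeneous buyers with multinomial logit demand. The displayed sellers charge the equilibrium prices of a one-shot Bertrand game. The platform knows the item qualities, which are arbitrary real numbers, but it knows neither the inventories nor the number of buyers. Etesami gave an online algorithm that earns a $0.057$ fraction of the linear programming (LP) upper bound on revenue. We prove that the greedy algorithm, which displays an available assortment of maximum immediate revenue, earns a $1-1/e\approx0.632$ fraction in expectation. No algorithm guarantees a larger fraction of that bound, even if it knows the inventories and the number of buyers. We then compare directly with the best clairvoyant policy, which has this knowledge but cannot foresee the buyers' choices. Against it, the worst-case ratio of the greedy algorithm is below $0.639$, while a simple threshold algorithm is $2/3$-competitive.
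\end{abstract}

\section{Introduction}

Marketplaces for lodging and retail goods usually leave pricing to their sellers and decide only which sellers a customer sees. That decision still moves prices. A long list makes a purchase more likely, but it also makes the sellers compete harder. With finite stock this creates a conflict over time: a unit sold today at a competitive price might have been sold later at its monopoly price, provided that enough buyers arrive.

Etesami \cite{etesami} formalized this conflict as an online assortment problem with multinomial logit (MNL) demand and Bertrand prices. He showed that no constant competitive ratio is possible for heterogeneous buyers. His main theorem \cite[Theorem 2]{etesami} concerns homogeneous buyers and gives an algorithm with expected revenue at least $0.057\cdot\OPT$, where $\OPT$ is the value of an LP relaxation. In this paper, we show that the best possible constant in that statement is $1-1/e$. This is also the constant for a single item with a fixed price, so the dependence of prices on the assortment costs nothing in the worst case.

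\subsection{Related Work}

The closest work is \cite{etesami}, from which we take the model, the two benchmarks, and the basic substitutability property. Its algorithm displays high-quality items one at a time and then displays all remaining items together. We know of no later improvement of its guarantee. The single-buyer problem is due to Zheng and Srikant \cite{zheng}. They characterized the equilibrium and showed, for nonnegative qualities, that revenue is maximized by displaying some number of the best items.

For fixed prices, greedy algorithms are well understood. Golrezaei, Nazerzadeh, and Rusmevichientong \cite{golrezaei} obtained the ratio $1/2$ for adversarial buyers. Devanur, Jain, Sivan, and Wilkens \cite{devanur} obtained $1-1/e$ for budgeted allocation with i.i.d.\ arrivals; see \cite{kapralov} for valuations with diminishing returns and \cite{sun} for a recent application to assortments with uniform prices. These $1-1/e$ arguments show that each of the $m$ arrivals collects a $1/m$ share of the remaining LP value, and that idea is our starting point. It requires a sale to earn as much as it removes from the LP. This fails here, because the LP may sell the same unit at a higher price. Ma and Simchi-Levi \cite{ma} allow several prices per item under adversarial arrivals, and their optimal ratios deteriorate as the prices spread apart.

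Our comparison with the clairvoyant policy uses the dynamic program of choice-based revenue management \cite{talluri} and the standard device of telescoping the optimal value function along the path of another policy (see, e.g., \cite{kakade}).

\subsection{Contributions and Organization}

Section \ref{sec:model} states the model. In Section \ref{sec:prelim}, we record that no algorithm guarantees more than $(1-1/e)\OPT$, and we bound the average price discount in a revenue-maximizing assortment. In Section \ref{sec:greedy}, we prove that the greedy algorithm earns $(1-1/e)\OPT$. The discount is recovered by observing that the LP must also spend one of its buyers on every unit it sells. In Section \ref{sec:threshold}, we give an algorithm that earns $2/3$ of the revenue of the best clairvoyant policy; we do not claim that $2/3$ is optimal. All results assume homogeneous buyers. Section \ref{sec:conclusion} concludes, and Appendix I contains the proofs of the static lemmas.

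\section{Problem Formulation}\label{sec:model}

There are $n$ sellers. Seller $i\in[n]$ holds $c_i\in\mathbb{Z}_+$ units of an item of quality $\theta_i\in\mathbb{R}$, where $\theta_1\ge\dots\ge\theta_n$. A \emph{prefix} of a set $A\subseteq[n]$ consists of its $\ell$ smallest indices for some $\ell\ge0$. The index $0$ denotes the no-purchase option.

\subsection{Equilibrium Prices, Demands, and Revenues}

A buyer who sees an assortment $S$ at prices $(p_j)_{j\in S}$ buys item $i\in S$ with probability $e^{\theta_i-p_i}/(1+\sum_{j\in S}e^{\theta_j-p_j})$. Each displayed seller maximizes its expected revenue from that buyer. This game has a unique pure Nash equilibrium \cite{zheng,etesami}, whose demands $q_i(S)$, prices $p_i(S)$, and revenues $r_i(S)$ are determined by
\begin{equation}\label{eq:eq}
p_i=\frac1{1-q_i},\qquad r_i=p_iq_i=p_i-1,\qquad q_ie^{r_i}=q_0e^{\theta_i-1},\qquad q_0+\sum_{i\in S}q_i=1 .
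\end{equation}
We omit the argument $S$ when it is clear, and we set $q_i(S)=0$ for items outside $S$. Within an assortment, demands and prices are ordered in the same way as qualities. Define
\[
R(S)=\sum_{i\in S}r_i(S),\qquad Q(S)=1-q_0(S),\qquad G(A)=\max_{S\subseteq A}R(S).
\]

Let $w_i=r_i(\{i\})$. By \eqref{eq:eq}, $w_ie^{w_i}=e^{\theta_i-1}$, and item $i$ displayed alone sells with probability $w_i/(1+w_i)$ at the \emph{monopoly price} $1+w_i$. The \emph{discount} of $i$ in $S$ is $\delta_i(S)=1+w_i-p_i(S)=w_i-r_i(S)$. With this notation, \eqref{eq:eq} gives
\begin{equation}\label{eq:odds}
q_i/q_0=w_ie^{\delta_i}=(r_i+\delta_i)e^{\delta_i}.
\end{equation}

\subsection{The Platform's Online Problem}

Identical buyers arrive at times $t=1,\dots,m$. The platform shows buyer $t$ a set $S_t$ of items that are still in stock, and the buyer chooses according to \eqref{eq:eq}, independently of the past. The expected revenue of an algorithm is $\mathbb{E}[R(\mathrm{Alg})]=\sum_t\mathbb{E}[R(S_t)]$. An \emph{online} algorithm knows the qualities and sees which items are in stock, but it is not told $m$ or $\bc=(c_1,\dots,c_n)$. A \emph{clairvoyant} algorithm also knows $m$ and the inventory levels. Neither sees the buyers' choices in advance. As in \cite{etesami}, we assume that the platform can evaluate the equilibrium of a given assortment, which amounts to solving one monotone equation in $q_0$.

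\begin{definition}
An online algorithm is \emph{$\beta$-competitive} if, on every instance, its expected revenue is at least $\beta$ times that of the best clairvoyant algorithm.
\end{definition}

\section{Preliminary Results}\label{sec:prelim}

The LP benchmark of \cite{etesami} is
\begin{equation}\label{eq:lp}
\OPT=\max\Big\{\sum_{t=1}^m\sum_SR(S)y^t(S):\ \sum_{t=1}^m\sum_Sq_i(S)y^t(S)\le c_i\ \ \forall i\in[n]\Big\},
\end{equation}
where each $y^t$ is a probability distribution on the subsets of $[n]$. For any clairvoyant algorithm, $y^t(S)=\mathbb{P}(S_t=S)$ is feasible. Hence an online algorithm that always earns $\beta\cdot\OPT$ is $\beta$-competitive. The usual single-unit example limits how large such a $\beta$ can be.

\begin{theorem}\label{thm:upper}
For every $m\ge2$, there is an instance on which every clairvoyant algorithm earns at most $(1-(1-1/m)^m)\OPT$. Thus no algorithm guarantees a fraction of $\OPT$ larger than $1-1/e$.
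\end{theorem}
\begin{proof}
Take one item with $c_1=1$ and choose its quality so that $w_1=1/(m-1)$. (This quality is negative for large $m$, which the model allows.) The item sells with probability $1/m$ whenever it is displayed. Displaying it at all times is feasible in \eqref{eq:lp}, so $\OPT=1+w_1$. Any algorithm sells the unit with probability at most $1-(1-1/m)^m$, at the price $1+w_1$.
\end{proof}

\subsection{Substitutability and Average Discounts}

The three lemmas of this subsection concern a single buyer and are proved in Appendix I. The first strengthens \cite[Lemma 1]{etesami} by the factor $1-L$, which is familiar from the MNL model with fixed prices.

\begin{lemma}\label{lem:sub}
Let $i\in T\subseteq S$ and $L=\sum_{j\in S\setminus T}q_j(S)$. Then $p_i(S)\le p_i(T)$ and $r_i(S)\le(1-L)\,r_i(T)$. Moreover, in any assortment $S\ni i$,
\begin{align}
R(S)&\le q_ip_i+(1-q_i)R(S\setminus\{i\}),\label{eq:remove}\\
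\delta_i&\ge r_i\,(R(S)-r_i)\ge0.\label{eq:deltalow}
\end{align}
\end{lemma}

\begin{definition}
An assortment $S$ is \emph{undominated} if $R(S)\ge R(T)$ for all $T\subseteq S$.
\end{definition}

By \eqref{eq:remove}, an undominated assortment satisfies
\begin{equation}\label{eq:undom}
R(S)\le p_i(S)\le1+w_i\qquad\text{for all }i\in S.
\end{equation}

The next lemma is \cite[Theorem 4]{zheng} when the qualities are nonnegative. We include a proof for real qualities that follows the quasi-convexity approach of that paper.

\begin{lemma}\label{lem:prefix}
For every $A\subseteq[n]$, some prefix of $A$ has revenue $G(A)$.
\end{lemma}

For nonempty $S$, a bar denotes the average over the item bought, given that a purchase occurs: $\bar x=\sum_{i\in S}q_ix_i/Q$. In particular, $R=Q(1+\bar r)$. If sales are valued at monopoly prices, the expected value sold to one buyer is
\begin{equation}\label{eq:U}
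U(S)=\sum_{i\in S}q_i(1+w_i)=R+Q\bar\delta .
\end{equation}

\begin{lemma}\label{lem:discount}
Let $S$ be nonempty, and let $k$ be an item of lowest quality in $S$.
\begin{enumerate}
\item[(i)] If $S$ is undominated, then $\bar\delta\le R(S)/(e-1)$.
\item[(ii)] If $R(S\setminus\{k\})\le0.9$, then $\bar\delta\le\frac49R(S)$.
\end{enumerate}
\end{lemma}

Part (i) has little slack. Example \ref{ex:greedy} below shows that $1/(e-1)\approx0.582$ cannot be replaced by $0.567$.

\section{An Optimal Algorithm against the LP Benchmark}\label{sec:greedy}

We now analyze the following deterministic algorithm.

\begin{algorithm}[h]
\caption{Greedy}\label{alg:greedy}
When a buyer arrives, let $A$ be the set of items in stock. Display any $S\subseteq A$ with $R(S)=G(A)$.
\end{algorithm}

By Lemma \ref{lem:prefix}, it suffices to compare the prefixes of $A$. The choice needs updating only after a stockout, so $O(n^2)$ equilibrium evaluations cover the whole horizon. Our first step is a bound on $\OPT$ that holds on every sample path. Each sale is charged its monopoly price, but it also shortens the horizon of the LP by one.

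\begin{lemma}\label{lem:path}
Consider any point in a run of Algorithm \ref{alg:greedy}. Let $A$ be the set of items in stock, $N$ the number of units sold so far, and $Z$ the sum of the monopoly prices of those units. Then
\[
\OPT-Z\le(m-N)\,G(A).
\]
\end{lemma}
\begin{proof}
Write $G=G(A)$. For any $S\subseteq[n]$, Lemma \ref{lem:sub} with $T=S\cap A$ gives
\[
R(S)\le\sum_{i\in S\setminus A}q_i(S)(1+w_i)+\Big(1-\sum_{i\in S\setminus A}q_i(S)\Big)G .
\]
Summing against an optimal solution of \eqref{eq:lp}, which sells $x_i\le c_i$ units of item $i$, we obtain
\[
\OPT\le mG+\sum_{i\in[n]\setminus A}x_i(1+w_i-G).
\]
Every unit sold so far was displayed in an undominated assortment of revenue $G(A')\ge G$ for some $A'\supseteq A$. By \eqref{eq:undom}, its item satisfies $1+w_i-G\ge0$. All $c_i$ units of each item outside $A$ have been sold. The last sum is therefore at most the sum of $1+w_i-G$ over all units sold, which is $Z-NG$.
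\end{proof}

Next, we define the fraction of $\OPT-Z$ that the algorithm is still guaranteed to collect. Let $\alpha=1-1/e$, and write $(x)_\ell=x(x-1)\cdots(x-\ell+1)$ with $(x)_0=1$. For integers $0\le d<M$, set
\[
\varphi(d,M)=1-\frac1e\sum_{\ell=0}^d\frac{(d)_\ell}{(M)_\ell\,\ell!}.
\]
This is a discrete version of $1-e^{d/M-1}$. It is chosen so that the recurrence \eqref{eq:phi1} below, which is that of the classical derangement problem, holds exactly.

\begin{lemma}\label{lem:phi}
We have $0\le\varphi\le\alpha$, $\varphi(0,M)=\alpha$, and $\varphi(M-1,M)\le1/M$. If $d\le M-2$ and $\varphi'=\varphi(d,M-1)$, then
\begin{align}
\varphi(d,M)-\varphi(d+1,M)&=(1-\varphi')/M,\label{eq:phi1}\\
\varphi(d,M)-\varphi'&\le(1-\varphi'/\alpha)/M.\label{eq:phi2}
\end{align}
\end{lemma}
\begin{proof}
The sum defining $\varphi$ lies in $[1,e]$ and equals $1$ for $d=0$. For $d=M-1$, it equals
\[
\sum_{\ell=0}^{M-1}\frac{1-\ell/M}{\ell!}\ge\sum_{\ell\ge0}\frac{1-\ell/M}{\ell!}=e\Big(1-\frac1M\Big).
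\]
This proves the first three claims. Identity \eqref{eq:phi1} follows from $(d+1)_\ell-(d)_\ell=\ell\,(d)_{\ell-1}$ and $(M)_\ell=M\,(M-1)_{\ell-1}$.

For \eqref{eq:phi2}, let $t_\ell=(d)_\ell/(M-1)_\ell$ for $\ell\le d$, and let $t_\ell=0$ for $\ell>d$. This sequence is nonincreasing, and $(d)_\ell/(M)_\ell=t_\ell(1-\ell/M)$ for $\ell\le d$. Hence
\[
eM\big(\varphi(d,M)-\varphi'\big)=\sum_{\ell\ge1}\frac{\ell\,t_\ell}{\ell!},\qquad e(\alpha-\varphi')=\sum_{\ell\ge1}\frac{t_\ell}{\ell!}.
\]
Since $\sum_{\ell\ge1}(\ell-1/\alpha)/\ell!=e-(e-1)/\alpha=0$ and $1/\alpha<2$, we get
\[
\sum_{\ell\ge1}\frac{(\ell-1/\alpha)\,t_\ell}{\ell!}=\sum_{\ell\ge2}\frac{(\ell-1/\alpha)(t_\ell-t_1)}{\ell!}\le0,
\]
which is \eqref{eq:phi2}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:greedy}
For homogeneous buyers and all qualities, inventories, and horizons, Algorithm \ref{alg:greedy} satisfies
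\[
\mathbb{E}[R(\mathrm{Alg})]\ge(1-1/e)\,\OPT .
\]
By Theorem \ref{thm:upper}, the constant is best possible.
\end{theorem}
\begin{proof}
Fix a history of the first $t<m$ buyers, and let $N$ and $Z$ be as in Lemma \ref{lem:path}. Put
\[
D=\OPT-Z,\qquad M=m-N,\qquad d=t-N.
\]
Thus $d$ buyers have left without buying, and $M-d$ buyers remain. We show by induction on $M-d$ that the conditional expected revenue $W$ from the remaining buyers is at least $\varphi(d,M)D$. The case $t=0$ is the theorem.

The claim is trivial if $D\le0$, so assume $D>0$. Let $S$ be the next assortment displayed, and let $R,Q,U,q_i$ refer to $S$. Lemma \ref{lem:path} gives $D/M\le R$. If one buyer remains, then $W=R\ge D/M\ge\varphi(M-1,M)D$.

Otherwise, let $\varphi'=\varphi(d,M-1)$. If the next buyer leaves, $(d,M,D)$ becomes $(d+1,M,D)$. If the buyer purchases item $i$, it becomes $(d,M-1,D-1-w_i)$. By induction,
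\[
W\ge R+q_0\,\varphi(d+1,M)D+\varphi'\,(QD-U).
\]
Using $q_0+Q=1$ and Lemma \ref{lem:phi}, we obtain
\begin{align*}
W-\varphi(d,M)D&\ge R-\varphi'U-\frac DM\Big[q_0(1-\varphi')+Q\Big(1-\frac{\varphi'}\alpha\Big)\Big]\\
&\ge\varphi'\Big[R\Big(q_0+\frac Q\alpha\Big)-U\Big]=\varphi'Q\Big[\frac R{e-1}-\bar\delta\Big].
\end{align*}
The second inequality holds because the bracket in the first line is nonnegative and $D/M\le R$. The equality uses \eqref{eq:U} and $1/\alpha=1+1/(e-1)$. As $S$ is undominated, the last expression is nonnegative by Lemma \ref{lem:discount}(i).
\end{proof}

The analysis of the greedy algorithm remains almost tight when $\OPT$ is replaced by the clairvoyant revenue.

\begin{example}\label{ex:greedy}
Let $\theta_i=1$ and $c_i=1$ for all $i$. Then $w_i=\Omega=0.5671\ldots$, the root of $\Omega e^\Omega=1$. If $\ell$ items are displayed, their common demand satisfies $qe^r=1-\ell q$. Hence $r<1/\ell$, and $R=1-r(e^r-1)$ increases strictly to $1$ as $\ell$ grows. Every assortment is therefore undominated, and $\bar\delta/R\to\Omega$.

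The greedy algorithm displays everything in stock and earns at most $\sum_{\ell=1}^n(1+1/\ell)$. Displaying the items one at a time earns $n(1+\Omega)$ in the limit $m\to\infty$. Letting $n\to\infty$ shows that the competitive ratio of Algorithm \ref{alg:greedy} is at most $1/(1+\Omega)<0.639$.
\end{example}

\section{A Better Ratio against the Clairvoyant Benchmark}\label{sec:threshold}

In Example \ref{ex:greedy}, the last few percent of immediate revenue require a large discount. This suggests that the platform should stop adding sellers once its revenue is high enough.

\begin{algorithm}[h]
\caption{Threshold}\label{alg:threshold}
When a buyer arrives, let $A$ be the set of items in stock. Display the shortest prefix $S$ of $A$ with $R(S)\ge0.9$. If there is none, display $A$.
\end{algorithm}

Theorem \ref{thm:upper} rules out a ratio above $1-1/e$ through the LP, so we work with the clairvoyant optimum itself. Let $J(\bc,\tau)$ be its value with inventory $\bc$ and $\tau$ remaining buyers. Let $\be_j$ be the $j$th unit vector, with $\be_0=0$. Then $J(\bc,0)=0$ and
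\[
J(\bc,\tau)=\max_{T}\Big\{R(T)+\sum_{j\in T\cup\{0\}}q_j(T)J(\bc-\be_j,\tau-1)\Big\},
\]
where $T$ ranges over sets of items in stock. The marginal values of a buyer and of a unit in stock are
\[
\mu(\bc,\tau)=J(\bc,\tau)-J(\bc,\tau-1),\qquad\Delta_j(\bc,\tau)=J(\bc,\tau-1)-J(\bc-\be_j,\tau-1).
\]
Extra stock can be ignored, so $\Delta_j\ge0$. The recursion can be rewritten as
\begin{equation}\label{eq:mu}
\mu=\max_T\sum_{j\in T}q_j(T)\big(p_j(T)-\Delta_j\big).
\end{equation}
In particular, $0\le\mu\le G(A)$ whenever $\bc$ is supported on $A$. The next lemma plays the role of Lemma \ref{lem:path}: a unit and a buyer cannot both be very valuable.

\begin{lemma}\label{lem:dp}
Let $i\in A$, $G=G(A)$, and $\gamma\in[0,\frac12]$, and suppose that $G\le1+(1-\gamma)w_i$. For every $\tau\ge1$ and every $\bc$ supported on $A$ with $c_i\ge1$,
\[
\Delta_i(\bc,\tau)+(1+\gamma)\mu(\bc,\tau)\le K:=1+\gamma G+(1-\gamma)w_i .
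\]
\end{lemma}
\begin{proof}
Put $H=J+\gamma\mu$ and $\bc'=\bc-\be_i$. The claim is that $H(\bc,\tau)\le K+J(\bc',\tau-1)$, and we use induction on $\tau$. For $\tau=1$, we have $H\le(1+\gamma)G\le K$.

For $\tau\ge2$, let $T$ be optimal at $(\bc,\tau)$, and let $q_j,p_j,r_j$ refer to $T$. Since $T$ is also feasible at $(\bc,\tau-1)$,
\[
H(\bc,\tau)=(1+\gamma)J(\bc,\tau)-\gamma J(\bc,\tau-1)\le R(T)+\sum_{j\in T\cup\{0\}}q_jH(\bc-\be_j,\tau-1).
\]
Write $\mu'$ and $\Delta_j'$ for the marginal values at $(\bc',\tau-1)$, with $\Delta'_0=0$. For $j\ne i$, the induction hypothesis gives $H(\bc-\be_j,\tau-1)\le K+J(\bc',\tau-1)-\mu'-\Delta_j'$. For $j=i$, we have $H(\bc',\tau-1)=J(\bc',\tau-1)+\gamma\mu'$. Therefore
\begin{equation}\label{eq:H}
H(\bc,\tau)-K-J(\bc',\tau-1)\le q_i(p_i+\gamma\mu'-K)-(1-q_i)(\mu'-\nu),
\end{equation}
where $\nu=\sum_{j\in T\setminus\{i\}}q_j(p_j-\Delta_j')/(1-q_i)$, and the first term on the right is absent if $i\notin T$.

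We claim that $\nu\le\mu'$. Let $T'=\{j\in T\setminus\{i\}:p_j>\Delta_j'\}$. For $j\in T'$, Lemma \ref{lem:sub} gives
\[
q_j(p_j-\Delta_j')=r_j\Big(1-\frac{\Delta_j'}{p_j}\Big)\le(1-q_i)\,r_j(T')\Big(1-\frac{\Delta_j'}{p_j(T')}\Big).
\]
The other terms of $\nu$ are nonpositive, so the claim follows from \eqref{eq:mu}. This settles the case $i\notin T$.

Now let $i\in T$ and $F=R(T)-r_i$. From $w_i\le G\le1+(1-\gamma)w_i$, we get $\gamma r_i\le\gamma w_i\le1$, that is, $\gamma q_i\le1-q_i$. The right side of \eqref{eq:H} is thus at most $q_i(p_i+\gamma\nu-K)$. We have $\nu\le p_iF$ and $F+r_i\le G$, and \eqref{eq:deltalow} gives $r_i(1+F)\le w_i$. Hence
\[
p_i+\gamma\nu\le(1+r_i)(1+\gamma F)=1+\gamma(F+r_i)+\gamma r_i(1+F)+(1-2\gamma)r_i\le K.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:threshold}
For homogeneous buyers, Algorithm \ref{alg:threshold} is $2/3$-competitive. That is, $\mathbb{E}[R(\mathrm{Alg})]\ge\frac23J(\bc,m)$ on every instance.
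\end{theorem}
\begin{proof}
Consider a state $(\bc,\tau)$ with a nonempty set $A$ of items in stock, and put $G=G(A)$. Let $S$ be the displayed set, and let $R,Q,q_i$ and all averages refer to $S$. The expected decrease of $J$ during this step is
\[
X=\mu+\sum_{i\in S}q_i\Delta_i .
\]
Over the horizon these decreases sum, in expectation, to the initial value of $J$. It is therefore enough to prove that $X\le\frac32R$. By the choice of $S$, Lemma \ref{lem:discount}(ii) applies, so $\bar\delta\le\frac49R$.

\smallskip
\noindent\textbf{Case I: no prefix has revenue at least $0.9$.} Then $S=A$, and $G<0.9$ by Lemma \ref{lem:prefix}. Lemma \ref{lem:dp} with $\gamma=0$ shows that $\sigma_i:=1+w_i-\mu-\Delta_i\ge0$ for all $i\in A$. Taking $T=\{i\}$ in \eqref{eq:mu} gives $\mu\ge w_i\sigma_i$. Hence $\sigma_i\le1+w_i-w_i\sigma_i$, that is, $\sigma_i\le1$.

Let $T$ attain the maximum in \eqref{eq:mu}. Substituting $p_j(T)-\Delta_j=\mu+\sigma_j-\delta_j(T)$ and using \eqref{eq:odds}, we find
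\[
\mu=\sum_{j\in T}w_je^{\delta_j(T)}\big(\sigma_j-\delta_j(T)\big)\le\sum_{j\in A}w_j\sigma_j\le\sum_{j\in A}\frac{q_j}{q_0}\sigma_j .
\]
The first inequality holds because $e^x(\sigma-x)$ is nonincreasing in $x\ge0$ when $\sigma\le1$. Consequently,
\[
X=U(S)+q_0\mu-\sum_{i\in A}q_i\sigma_i\le U(S)\le\tfrac{13}9R\le\tfrac32R .
\]

\noindent\textbf{Case II: $R\ge0.9$.} Let $S^*$ be a prefix of revenue $G$, so that $S\subseteq S^*$. Set $\gamma=\min\{\frac12,q_0/Q\}$. We first check the hypothesis of Lemma \ref{lem:dp} for each $i\in S$. If $|S^*|=1$, it holds because $G=w_i$ and $\gamma\le1/w_i$. If $|S^*|\ge2$, put $r=r_i(S^*)$ and $F=G-r$. Applying \eqref{eq:undom} to $i$ and to another item of $S^*$ gives $F\le1$ and $r\le1$. By \eqref{eq:deltalow},
\[
w_i\ge r(1+F)=2(G-1)+(2-r)(1-F)\ge2(G-1),
\]
so the hypothesis holds again. In both situations, $G\le\max\{w_i,1+w_i/2\}$. Since $(1+\gamma)Q\le1$ and $\mu\le G$, Lemma \ref{lem:dp} yields
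\begin{equation}\label{eq:X}
X\le q_0G+Q+(1-\gamma)Q\bar w .
\end{equation}

We need one more bound on $G$. Let $w=\max_{i\in A}w_i$, and let $x$ be the revenue of the best item in $S^*$. By \eqref{eq:eq} and $1-e^{-y}\le y$,
\[
G\le(1+x)\,Q(S^*)=1+x\Big(1-\frac{e^x}{we^w}\Big)\le1+x(w+\ln w-x).
\]
Maximizing over $x\ge0$ shows that $G\le1.25$ if $w\le1$. It also shows that $G\le1.16$ if $w\le0.9$, because then $w+\ln w\le0.8$.

Suppose that $|S|=1$, so that $R=w\ge0.9$. If $w\ge2$, then $G=w$ and $\gamma=1/w$, and \eqref{eq:X} reads $X\le w$. If $w<2$, then $\gamma=\frac12$ and $X\le(G+w+w^2/2)/(1+w)$. This is at most $\frac32w$ provided that $G\le w^2+w/2$. That condition follows from $G\le1+w/2$ when $1\le w<2$, and from $G\le1.25$ when $0.9\le w<1$.

Finally, suppose that $|S|\ge2$. Then $\bar w\le w<0.9$ and $G\le1.16$. If $Q\le0.6$, \eqref{eq:X} gives $X\le1.16+0.29Q<1.35\le\frac32R$. If $Q>0.6$, we use $\bar w=\bar r+\bar\delta$ to get
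\[
X\le1.16-0.16Q+(1-\gamma)Q\Big(\frac RQ-1+\frac49R\Big).
\]
The coefficient of $R$ here is at most $13/9<3/2$. It thus suffices to show that the right side is at most $1.35$ when $R$ is replaced by $0.9$. For $0.6<Q\le\frac23$, it then equals $1.61-0.46Q<1.35$. For $Q>\frac23$, we have $(1-\gamma)Q=2Q-1$, and it equals
\[
3.56-1.36Q-\frac{0.9}Q\le3.56-2\sqrt{1.224}<1.35.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For online assortment under Bertrand competition with homogeneous buyers and real qualities, the best fraction of the LP value that can be guaranteed is exactly $1-1/e$, and the greedy algorithm attains it. Against the clairvoyant benchmark, a threshold algorithm attains $2/3$. The two benchmarks therefore have different optimal ratios, and the greedy algorithm is optimal only for the first.

The optimal ratio against the clairvoyant benchmark remains open. We also do not know whether the greedy algorithm matches the bound $1-(1-1/m)^m$ of Theorem \ref{thm:upper} for each fixed $m$.

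\section*{Appendix I: Omitted Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sub}}]
By \eqref{eq:eq}, each $q_j$ is an increasing function of $q_0$. As the demands sum to one, $q_0(S)\le q_0(T)$. Hence $p_j(S)\le p_j(T)$ for all $j\in T$.

If only $T$ is displayed and its sellers keep the prices $p_j(S)$, seller $i$ earns $r_i(S)/(1-L)$. This amount does not decrease when the other sellers raise their prices to $p_j(T)$, nor when seller $i$ then moves to its best response $p_i(T)$. Thus $r_i(S)/(1-L)\le r_i(T)$.

Summing this bound over the items of $S\setminus\{i\}$ gives \eqref{eq:remove}. For $T=\{i\}$, we have $R(S)-r_i=\sum_{j\ne i}q_j/(1-q_j)\le L/(1-L)$. Therefore $w_i\ge r_i/(1-L)\ge r_i(1+R(S)-r_i)$, which is \eqref{eq:deltalow}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:prefix}}]
Fix a nonempty set $B$, add one item of variable quality, and let $s=\ln q_0$. Raising the quality strictly lowers $s$. By \eqref{eq:eq}, $q_j$ and $r_j$ are smooth functions of $s$ for $j\in B$. The added item has demand $1-P$, where $P=e^s+\sum_{j\in B}q_j$. The total revenue is therefore
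\[
f(s)=\sum_{j\in B}r_j+\frac1P-1,\qquad s\le\ln q_0(B),
\]
and the value at the right endpoint is $R(B)$.

We show that $f''>0$ wherever $f'=0$. Put $a_j=1+r_j+r_j^2$. Differentiating \eqref{eq:eq} gives
\[
q_j'=\frac{q_j}{a_j},\qquad r_j'=\frac{r_j(1+r_j)}{a_j},\qquad\frac{r_j''}{r_j'}=\frac{1+2r_j}{a_j^2},\qquad q_j''<q_j'.
\]
Let $E=\sum_{j\in B}r_j'$. At a critical point, $E=P'/P^2$, and since $P''<P'$,
\[
\frac{f''}E=\frac{E'}E+\frac{2P'}P-\frac{P''}{P'}>\frac{E'}E+\frac{2P'}P-1 .
\]
Let $r=\max_{j\in B}r_j$ and $a=1+r+r^2$. The function $(1+2x)/(1+x+x^2)^2$ decreases on $x\ge0$, so $E'/E\ge(1+2r)/a^2$. Also, $P'/P\ge1/a$ and $P'/P=PE\ge\max_jq_jr_j'=r^2/a$. If $r\le1$, these bounds give $E'/E+2P'/P\ge\frac13+\frac23$. If $r\ge1$, they give
\[
\frac{E'}E+\frac{2P'}P-1\ge\frac{1+2r+2r^2a-a^2}{a^2}=\frac{r^4-r^2}{a^2}\ge0 .
\]
Thus $f$ has no interior local maximum.

Now let $S\subseteq A$ have revenue $G(A)$, and suppose that $\theta_j>\theta_i$ for some $i\in S$ and $j\in A\setminus S$. With $B=S\setminus\{i\}$, we obtain $R(S)<\max\{R(B),R(B\cup\{j\})\}$; for empty $B$, this is just $w_i<w_j$. This contradicts the choice of $S$. Hence $S$ is a prefix, up to exchanging items of equal quality.
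\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:discount}}]
Write $R=R(S)$, $\rho=\bar q/(1-\bar q)$, and $z=\bar q/q_0$. Since $q_k\le\bar q$ and $x/(1-x)$ is increasing and convex, $r_k\le\rho\le\bar r$.

\smallskip
\noindent\textbf{Step 1: two bounds for every assortment.} We show that
\begin{equation}\label{eq:two}
(\rho+\bar\delta)e^{\bar\delta}\le z,\qquad z\,(1+\rho-R)\le\rho .
\end{equation}
The second bound follows from $R=Q(1+\bar r)\ge(1-q_0)(1+\rho)$ and $q_0(1+\rho)=\rho/z$.

For the first, we check that discounts are ordered in the same way as revenues. Let $i\ne j$ and $r_j\ge r_i$. By \eqref{eq:deltalow}, $\delta_i\ge r_ir_j$, and so
\[
\Big(p_j+\frac{\delta_i}{q_j}\Big)-\Big(p_i+\frac{\delta_i}{q_i}\Big)=(r_j-r_i)\Big(1-\frac{\delta_i}{r_ir_j}\Big)\le0 .
\]
By \eqref{eq:odds}, $(p_\ell+\delta_\ell/q_\ell)e^{\delta_\ell}=1/q_0$ for every $\ell\in S$. The increasing function $x\mapsto(p_j+x/q_j)e^x$ is thus at most $1/q_0$ at $\delta_i$ and equal to $1/q_0$ at $\delta_j$. Hence $\delta_j\ge\delta_i$.

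Now average \eqref{eq:odds}. Chebyshev's sum inequality and Jensen's inequality give
\[
z\ge\bar r\cdot\overline{e^{\delta}}+\overline{\delta e^\delta}\ge(\bar r+\bar\delta)e^{\bar\delta}\ge(\rho+\bar\delta)e^{\bar\delta}.
\]

\noindent\textbf{Step 2: removing the lowest-quality item.} We show that
\begin{equation}\label{eq:zbound}
z\le(1+\rho)^2\qquad\text{if $S$ is undominated and }|S|\ge3 .
\end{equation}
Write $q,p,r$ for $q_k,p_k,r_k$, so that $q<\frac13$ and $r<\frac12$. In this step, primes refer to the assortment $S\setminus\{k\}$, and sums run over its items. Put $x_j=r_j'-r_j>0$ and $\lambda=q_0'/q_0-1>0$. As $S$ is undominated, $\sum_jx_j\le r$. Using $q=r/p$, $q_j'-q_j=x_j/(p_jp_j')$, and $p_j\ge p$, we get
\begin{equation}\label{eq:lam}
\lambda q_0=q-\sum_j(q_j'-q_j)\ge\sum_jx_j\Big(\frac1p-\frac1{p_jp_j'}\Big)\ge\sum_j\frac{x_jq_j'}p .
\end{equation}

By \eqref{eq:eq}, $1+\lambda=q_j'e^{x_j}/q_j$. Let $g(x)=(e^x-1)/x$, an increasing function. Lemma \ref{lem:sub} gives $r_j'\ge pr_j$, and so
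\[
\lambda q_j=x_jq_j'\Big(\frac1{p_jr_j'}+g(x_j)\Big)\le\frac{x_jq_j'}p\Big(\frac1{p_jr_j}+pg(r)\Big)=\frac{x_jq_j'}p\cdot\frac{b(q_j)}{q_j},
\]
where $b(y)=(1-y)^2+y\,p\,g(r)$. Together with \eqref{eq:lam}, this yields $q_0\ge\sum_jq_j^2/b(q_j)$.

Since $|S|\ge3$, every $q_j$ lies in $[0,1-2q]$. The function $b$ is convex with $b(0)=1$, and
\[
b(1-2q)=\frac{4r^2}{(1+r)^2}+(1-r)g(r)\le\Big(\frac r2+r^2\Big)+\Big(1-\frac r2-\frac{r^2}3\Big)=1+\frac23r^2=:C.
\]
Here the first term is bounded using $8r\le(1+2r)^2\le(1+2r)(1+r)^2$. The second is bounded by truncating its power series, whose nonconstant coefficients are all negative.

It follows that $Cq_0\ge\sum_jq_j^2=Q\bar q-q^2\ge\bar q\,(Q-\bar q)$. Dividing by $q_0$ and using $zQ=z-\bar q$ gives $z(1-\bar q)\le C+\bar q$. Since $r\le\min\{\rho,\frac12\}$,
\[
z\le C(1+\rho)+\rho=1+2\rho+\tfrac23r^2(1+\rho)\le(1+\rho)^2 .
\]

\noindent\textbf{Step 3: proof of (i).} Let $\kappa=1/(e-1)$. Then $\kappa>0.58$, $e^\kappa>1.78$, and $\kappa e^\kappa>1.03$. If $|S|=1$, then $\bar\delta=0$. If $S=\{i,j\}$, then $w_i,w_j\le R$, so $\delta_i\le r_j$ and $\delta_j\le r_i$. Since $(q_i-q_j)(r_i-r_j)\ge0$, we get $\bar\delta\le(q_ir_j+q_jr_i)/Q\le R/2$.

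Let $|S|\ge3$, and suppose that $\bar\delta>\kappa R$. By \eqref{eq:two}, $z>(\rho+\kappa R)e^{\kappa R}$. If $R\le1$, then \eqref{eq:two} and the weighted AM--GM inequality $1-R+\kappa R\ge\kappa^R$ give the contradiction
\[
\rho>(\rho+\kappa R)(1-R+\rho)e^{\kappa R}\ge\rho\,(1-R+\kappa R)e^{\kappa R}\ge\rho\,(\kappa e^\kappa)^R>\rho .
\]
If $R>1$, we bound the convex function $x\mapsto(\rho+\kappa x)e^{\kappa x}$ from below by its tangent at $x=1$ and obtain
\[
z>1.03+1.78\rho+(1.58+\rho)(R-1).
\]
In particular, $z>1+\rho$, so \eqref{eq:two} gives $R-1\ge\rho-\rho/z>\rho^2/(1+\rho)$. Substituting this,
\[
z-(1+\rho)^2>\frac{0.03-0.19\rho+0.36\rho^2}{1+\rho}>0,
\]
because the numerator has negative discriminant. This contradicts \eqref{eq:zbound}.

\smallskip
\noindent\textbf{Step 4: proof of (ii).} The function $x+0.9/(1+x)$ increases on $x\ge0$. Hence \eqref{eq:remove} and $r_k\le\rho$ give $R\le R^*:=\rho+0.9/(1+\rho)$, where $0.9\le R^*<1+\rho$. The function
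\[
h(x)=\big(\rho+\tfrac49x\big)\,e^{4x/9}\,(1+\rho-x)
\]
is positive and log-concave on $[0,R^*]$, and $h(0)>\rho$. Since $e^{0.4}>1.49$,
\[
h(R^*)-\rho\ge\frac{1.49(\rho+0.4)(\rho+0.1)}{1+\rho}-\rho=\frac{0.49\rho^2-0.255\rho+0.0596}{1+\rho}>0,
\]
again by a negative discriminant. Thus $h(R)>\rho$. On the other hand, \eqref{eq:two} gives $(\rho+\bar\delta)e^{\bar\delta}(1+\rho-R)\le\rho$. Comparing the two shows that $\bar\delta\le\frac49R$.
\end{proof}

\end{document}
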